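# Joint inference on the loadings of approximate factor models of high dimension: when can the factors be treated as observed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an approximate factor model with $N$ variables and $T$ observations, the maximum likelihood estimator of a single loading behaves like the coefficient of a regression on the true factors, provided that $\sqrt T/N\to0$. This paper asks for how many loadings this is true at the same time, in total variation. The errors are normal, with correlations and heteroskedasticities of unknown form in both dimensions. We show that $k$ loadings can be treated as if the factors were observed when $k=o(\min\{T^2,N^2/T\})$, and that otherwise no estimator has this property uniformly. For the whole loading matrix the minimax distance is of order $\min\{1,\sqrt{T/N}+\sqrt N/T\}$, and the likelihood method attains it. Outside this range the whole estimated matrix is still asymptotically normal in total variation. In an exact factor model both restrictions disappear, and all estimated loadings and variances are jointly distributed, in the limit, as the output of the infeasible regression.

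**Key Words:** Approximate factor models; Maximum likelihood; Total variation; Simultaneous inference; Minimax lower bound

## 1 Introduction

The loadings of a large factor model are rarely examined one at a time. They are ranked, screened for zeros, sorted into groups, and compared with parametric curves. The validity of such procedures depends on the joint distribution of a large number of estimates. This paper studies that distribution.

Bai and Li (2012b) analyze the quasi-maximum likelihood estimator (QMLE) of the approximate factor model of Chamberlain and Rothschild (1983). They find that, when $\sqrt T/N\to0$, each estimated loading has the asymptotic representation of the least squares coefficient on the true factors. They read this as saying that high dimension makes the factors observable in effect. We ask how far this reading can be taken. For how many variables does *every* statistic of the estimated loadings have the distribution it would have with observed factors?

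For $k$ variables, the total variation distance between the two estimators is governed by
$$\frac{\sqrt{kT}}{N}+\frac{\sqrt k}{T}.$$
The first term is due to cross-sectional correlation, and for fixed $k$ it gives the condition of Bai and Li. The second is due to serial correlation and cannot be seen for fixed $k$. Each term drops out when the corresponding departure from the exact model is absent. When the correlations are of unknown form, no estimator can improve on their sum. In particular, the whole loading matrix can be treated as a regression output exactly when $\sqrt N\ll T\ll N$.

Most distributional results in the literature concern a fixed number of loadings, e.g., Bai (2003) and Bai and Li (2012a,b). Fan, Yan and Zheng (2024) give finite sample normal approximations for one row of the principal components (PC) estimator. Barigozzi (2023) is close to our question. He proves that the QML, PC and infeasible least squares estimators are asymptotically equivalent by bounding their differences. The recent preprint arXiv:2612.33966 develops Gaussian approximations for simultaneous inference under growth conditions close to those of Bai (2003). These papers do not require normal errors, whereas we do. In return our approximation covers all events, and it comes with a lower bound over all estimators.

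For spherical normal noise, rotational invariance describes an entire sample eigenvector (Paul, 2007), and Cai, Ma and Wu (2013) reduce sparse principal components to a regression problem at the cost of a constant factor. That invariance is not available here, because the dependence is arbitrary and the QMLE estimates $N$ weights.

The usual argument, a leading term plus a negligible remainder, does not work for the whole matrix. After scaling by $\sqrt T$, the difference between the QMLE and least squares contains a quadratic term whose norm is of order one, even in an exact model. A nonrandom shift of that size would be detectable. We show that this random one is not. The other terms are handled by a change of variables, for which we prove that the QMLE is a Lipschitz function of the errors.

Throughout, $\|A\|=[\mathrm{tr}(A'A)]^{1/2}$, $\|A\|_2$ is the operator norm, and $A_J$ consists of the rows of $A$ indexed by $J$. The total variation distance between the laws of $X$ and $Y$ is $d_{TV}(X,Y)=\sup_{\mathcal A}|\Pr(X\in\mathcal A)-\Pr(Y\in\mathcal A)|$. We put
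$$\eta=(1/N+1/T)^{1/2}.$$
All proofs are in the supplement.

## 2 Factor models

The model is
$$z_t=\alpha+\Lambda f_t+e_t,\qquad t=1,\dots,T,$$
where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$ and $r$ is fixed and known. Let $Z=(z_1,\dots,z_T)$, $F=(f_1,\dots,f_T)'$ and $M_{zz}=T^{-1}\sum_t(z_t-\bar z)(z_t-\bar z)'$. Write
$$\Omega=(\tau_{ij})=\frac1T\sum_{t=1}^TE(e_te_t'),\qquad \phi_i^2=\tau_{ii},\qquad \Phi=\mathrm{diag}(\phi_1^2,\dots,\phi_N^2).$$
The QMLE $(\hat\Lambda,\hat\Phi)$ maximizes
$$-\ln|\Sigma|-\mathrm{tr}(M_{zz}\Sigma^{-1}),\qquad \Sigma=\Lambda\Lambda'+\Phi, \tag{1}$$
over all $\Lambda$ and diagonal $\Phi$.

### 2.1 Assumptions

Fix a constant $C_0\ge2$.

**Assumption A [Factors]:** The $f_t$ are constants with $\sum_tf_t=0$ and $F'F=TI_r$.

This is a normalization. Random factors that are independent of the errors are covered by conditioning, whatever their dynamics.

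**Assumption B [Factor loadings]:** The eigenvalues of $\Lambda'\Lambda/N$ lie in $[C_0^{-1},C_0]$, and $\|\lambda_i\|\le L$ for all $i$, where $L\ge1$.

Bai and Li take $L$ to be a constant. We keep track of it so as to include normally distributed loadings, as in their simulations, for which $L$ is of order $\sqrt{\ln N}$.

**Assumption C [Dependence and heteroskedasticity]:** The $NT$ errors $e_{it}$ are jointly normal with mean zero. The eigenvalues of their $NT\times NT$ covariance matrix lie in $[C_0^{-1},C_0]$.

No stationarity, mixing or Kronecker structure is imposed.

**Assumption D:** The variances in (1) are estimated in $[C_0^{-2},C_0^2]$, and $\ln N\le T$.

**Assumption E [Selected variables]:** The nonrandom set $J$ of $k$ variables satisfies
$$\frac1k\sum_{i\in J}\Big(\sum_{j=1}^N|\tau_{ij}|\,\|\lambda_j\|\Big)^2\le C_0 .$$

For large $C_0$, Assumptions B and C.3 of Bai and Li (2012b) imply this for every $J$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r$ and $C_0$.

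### 2.2 Identification and the infeasible regression

With observed factors one would compute
$$\Lambda^{ols}=ZF/T,$$
and the diagonal matrix $\Phi^{ols}$ of residual sums of squares divided by $T$.

The objective (1) determines $\hat\Lambda$ only up to an orthogonal rotation. Let
$$\tilde f_t=(I_r+\hat\Lambda'\hat\Phi^{-1}\hat\Lambda)^{-1}\hat\Lambda'\hat\Phi^{-1}(z_t-\bar z)$$
be the projection estimator of the factors. To state the results, we choose the rotation that makes $\sum_tf_t\tilde f_t'$ symmetric and positive semidefinite.

This choice is infeasible, but it does not affect any statistic that is invariant to rotation. Such statistics include $\hat\Lambda\hat\Lambda'$ and the loadings reported under the restrictions IC1, IC4 and IC5 of Bai and Li. Under IC1, for example, one reports $\hat\Lambda$ times the inverse of its upper $r\times r$ block. If $J$ contains the first $r$ variables, our bounds apply to the rows in $J$ of this matrix and of the same function of $\Lambda^{ols}$.

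## 3 Joint distribution of the estimated loadings

### 3.1 Joint normality

**Theorem 1 (Normality of the whole matrix)** *Under Assumptions A–D, there is an $N\times r$ matrix $\Lambda^G$ with jointly normal entries such that*
$$d_{TV}(\hat\Lambda,\Lambda^G)\le CL^2\eta .$$

The theorem concerns all $Nr$ entries, and the only relation it needs between $N$ and $T$ is $\ln N\le T$. The matrix $\Lambda^G$ is an affine function of the data, given in (B.4). Its mean and covariance may differ from those of $\Lambda^{ols}$. The next result measures the difference.

### 3.2 Comparison with the infeasible regression

**Theorem 2 (Distance to least squares)** *Under Assumptions A–E, for $1\le k\le N$,*
$$d_{TV}(\hat\Lambda_J,\Lambda^{ols}_J)\le C\Big(L^2\eta+\frac{\sqrt{kT}}{N}+\frac{\sqrt k}{T}\Big).$$
*The second term can be omitted if $\Omega$ is diagonal. The third term can be omitted if the vectors $e_t$ are i.i.d. over $t$.*

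The two terms act in different ways. Cross-sectional correlation moves the mean of each standardized loading by $O(\sqrt T/N)$. Serial correlation or time heteroskedasticity tilts the estimated factor space by $O(1/T)$, and this changes the variance of each standardized loading by the same order. Over $k$ variables both effects are multiplied by $\sqrt k$.

**Remark 1.** Cross-sectional heteroskedasticity alone costs nothing, however large $T$ is. The reason is a cancellation in the first order conditions that comes from estimating the variances; see (C.3).

## 4 Exact factor models

In an exact model the estimated variances can be included as well.

**Theorem 3 (Loadings and variances)** *Suppose that Assumptions A–D hold and that the $e_{it}\sim N(0,\phi_i^2)$ are independent. There are constants $c_1>0$ and $C$, depending on $r$, $C_0$ and $L$, such that for $\ln N\le c_1T$,*
$$d_{TV}\big((\hat\Lambda,\hat\Phi),(\Lambda^{ols},\Phi^{ols})\big)\le C\eta .$$

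With observed factors, $(\bar z,\Lambda^{ols},\Phi^{ols})$ is sufficient and its distribution is known exactly. Theorem 3 transfers the finite sample theory for the slopes and variances to the QMLE.

For example, let $d=T-r-1$. The $N$ feasible statistics $d\|\hat\lambda_i\|^2/(r\hat\phi_i^2)$ are jointly within $C\eta$ of independent noncentral $F(r,d)$ variables, which are central when $\lambda_i=0$. The procedure of Benjamini and Hochberg (1995), applied to them at level $q$, therefore has false discovery rate at most $q+C\eta$.

## 5 A lower bound for all estimators

One might hope to remove the two terms in Theorem 2 by a bias correction. This is impossible, even if only the rotation-free matrix $\Lambda_J^{ols}\Lambda_J^{ols\prime}$ is to be imitated. Let $\mathcal P$ be the class of models satisfying Assumptions A, B, C and E with $J=\{1,\dots,k\}$ and $L=C_0\sqrt{\ln N}$, where $C_0$ is large enough given $r$.

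**Theorem 4 (Lower bound)** *There are constants $c>0$ and $n_0$ such that, for $N,T\ge n_0$, $2\le k\le N$, and every possibly randomized statistic $\hat\Gamma=\hat\Gamma(Z)$,*
$$\sup_{\mathcal P}\ d_{TV}\big(\hat\Gamma,\Lambda_J^{ols}\Lambda_J^{ols\prime}\big)\ge c\min\Big\{1,\ \frac{\sqrt{kT}}N+\frac{\sqrt k}T\Big\}.$$

When the first term is the larger one, the proof uses only bounded loadings and errors that are i.i.d. over time. When the second is larger, it uses errors that are independent across variables, and normal loadings. We do not prove this second case for loadings bounded by a constant.

**Corollary 1 (Sharp threshold and rate)**

*(a) Let $N,T\to\infty$ with $(\ln N)^2/T\to0$, and let $k\ge2$. If $k=o(\min\{T^2,N^2/T\})$, then $d_{TV}(\hat\Lambda_J,\Lambda_J^{ols})\to0$ uniformly over $\mathcal P$. Otherwise no estimator has this property, under any choice of rotation.*

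*(b) For $k=N$ and $N,T\ge n_0$, the minimax distance in Theorem 4 is of exact order*
$$\min\Big\{1,\ \sqrt{T/N}+\sqrt N/T\Big\},$$
*and $\hat\Lambda\hat\Lambda'$ attains this order.*

For given $N$, the rate in (b) is best when $T$ is of order $N^{2/3}$, where it equals $N^{-1/6}$.

## 6 Conclusion

This paper determines when the factors of a high dimensional approximate factor model with normal errors can be regarded as observed, for the purpose of inference on the loadings. Under dependence of unknown form this is possible for $o(\min\{T^2,N^2/T\})$ variables at a time and for no more, and the likelihood method reaches the limit. In an exact factor model it is possible for all loadings and variances together. Non-normal errors, and the inclusion of the variances under dependence, remain open.

# Supplement: Proofs of the results in the main text

We write $a\lesssim b$ for $a\le Cb$, and $O(b)$ for a matrix of norm at most $Cb$. Lipschitz constants refer to the norm $\|\cdot\|$, and $\nabla$ denotes a Jacobian matrix. The rows of $P,Q,X,B,M,\bar A$ are $p_i',q_i',x_i',b_i',m_i',\bar a_i'$.

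Theorems 1–3 are trivial unless $L^2\eta$ is below a small constant, so this is assumed in Appendices A–D. Put $s=\sqrt{NT}$ and $d=T-r-1$. Note that
$$s\eta=\sqrt{N+T},\qquad 1/s\le\eta^2,\qquad \eta^2\min(N,T)\le2 .$$

## Appendix A: Preliminary results and stability of the QMLE

We use three standard facts.

**(F1)** Let $\xi$ be normal with covariance at most $C_0I$, and let $g$ be $\ell$-Lipschitz with values in a space of dimension at most $p$. Then $E\|g(\xi)-Eg(\xi)\|^2\le C_0p\ell^2$, and $\|g(\xi)-Eg(\xi)\|\le C\ell\sqrt p$ with probability at least $1-e^{-p}$. These follow from the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013).

**(F2)** A Lipschitz map from a subset of a Euclidean space into a closed convex set of another has an extension to the whole space, with the same constant and with values in the same set. This is the theorem of Kirszbraun (1934), followed by a projection.

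**(F3)** If $\Sigma_1\ge cI$, the total variation distance between $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ is $\lesssim\|\mu_1-\mu_2\|+\|\Sigma_1-\Sigma_2\|$. This is trivial if $\|\Sigma_1-\Sigma_2\|>c/2$, and follows from Pinsker's inequality otherwise.

The next lemma is a finite dimensional form of the change of variables studied by Ramer (1974).

**Lemma A.1** *Let $\xi$ have density $e^{-\Psi}$ on $\mathbb R^p$, with $\Psi$ smooth and convex and $E\|\nabla\Psi(\xi)\|<\infty$. Let $R:\mathbb R^p\to\mathbb R^p$ be bounded and $\frac12$-Lipschitz. Then, with $R=R(\xi)$,*
$$2\,d_{TV}(\xi+R,\xi)^2\le E\big[\Psi(\xi+R)-\Psi(\xi)-\nabla\Psi(\xi)R\big]+E\|\nabla R\|^2 .$$

**Proof of Lemma A.1:** The map $x\mapsto x+R(x)$ is a bi-Lipschitz bijection. So the Kullback–Leibler divergence of the law of $\xi+R$ from that of $\xi$ is
$$E[\Psi(\xi+R)-\Psi(\xi)-\ln|I+\nabla R|].$$
Integration by parts gives $E[\nabla\Psi(\xi)R]=E\,\mathrm{tr}\nabla R$. For $\|D\|_2\le\frac12$, the series of the logarithm gives $\big|\mathrm{tr}D-\ln|I+D|\big|\le\|D\|^2$. Apply Pinsker's inequality. □

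Let $H$ be a $T\times d$ matrix with orthonormal columns orthogonal to $F$ and to the vector of ones. Define
$$M=\sqrt T\Lambda,\quad P=\sqrt T\Lambda^{ols},\quad Q=ZH,\quad X=(P,Q),\quad U=(P-M,Q).$$
Then $TM_{zz}=XX'$, and the $i$th residual sum of squares is $\|q_i\|^2$. The matrix $U$ is centered normal, with covariance eigenvalues in $[C_0^{-1},C_0]$. Since $H$ omits only $r+1$ time directions,
$$\|E(QQ')-T\Omega\|_2\lesssim1,\qquad E(\|q_i\|^2-T\phi_i^2)^2\lesssim T. \tag{A.1}$$

Let $\mathcal G$ be the set on which $\|U\|_2\le C_1s\eta$ and every row of $U$ has norm at most $C_1\sqrt T$. For large $C_1$, a net argument shows that the first condition fails with probability at most $e^{-N-T}$. By (F1) the second fails with probability at most $Ne^{-2T}\le e^{-T}$.

Put $B=\sqrt T\hat\Lambda$, $W=\hat\Phi^{-1}$, and
$$A=WB(B'WB+TI_r)^{-1},\qquad V=P'A,\qquad S=Q'A,$$
$$K=B'A=I_r-T(B'WB+TI_r)^{-1}.$$
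Since $V=T^{-1}\sum_tf_t\tilde f_t'$, our rotation makes $V$ symmetric and positive semidefinite.

Let $\hat\Sigma=\hat\Lambda\hat\Lambda'+\hat\Phi$. The first order condition for $\Lambda$ is $(M_{zz}-\hat\Sigma)\hat\Sigma^{-1}\hat\Lambda=0$, and $\hat\Sigma^{-1}\hat\Lambda=\sqrt TA$. Hence $B=XX'A$. Together with the definitions, this gives
$$B=PV+QS,\qquad V^2+S'S=K,\qquad T\hat\Phi A=B(I_r-K). \tag{A.2}$$
The same condition and the Woodbury identity give $\hat\Sigma^{-1}(M_{zz}-\hat\Sigma)\hat\Sigma^{-1}=W(M_{zz}-\hat\Sigma)W$. The Kuhn–Tucker conditions for the variances therefore say that
$$\hat\phi_i^2\ \text{ is the point of }[C_0^{-2},C_0^2]\text{ nearest to }\ (\|x_i\|^2-\|b_i\|^2)/T. \tag{A.3}$$

**Lemma A.2** *On $\mathcal G$ the following hold.*

*(a) $\|A\|\lesssim1/s$, $\|I_r-K\|\lesssim1/N$, $\|S\|\lesssim\eta$, $\|V-I_r\|\lesssim\eta^2$, $\|B-P\|\lesssim s\eta^2$, and $\|b_i\|\le\|x_i\|\lesssim L\sqrt T$.*

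*(b) The rotated QMLE is unique. As functions of $U$, the matrices $A$ and $V$ are Lipschitz with constants $CL^2/s^2$ and $C\eta/s$.*

**Proof of Lemma A.2:** Consider (a). Given $\hat\Phi$, the maximizer over $\Lambda$ is such that the eigenvalues of $B'WB+TI_r$ are $\max(\theta_j,T)$, where $\theta_1,\dots,\theta_r$ are the largest eigenvalues of $X'WX$ (Lawley and Maxwell, 1971, Ch. 4). On $\mathcal G$ these are of exact order $s^2$. Thus $\|B\|\lesssim s$ and $\|(B'WB+TI_r)^{-1}\|\lesssim s^{-2}$. This gives the first three bounds, and (A.2) gives the next two. The last follows from $B=X(X'A)$ and $\|X'A\|_2^2=\|K\|_2\le1$.

Consider (b). Let $\delta$ denote the difference between any two solutions at any two points of $\mathcal G$, and put $\nu=\|\delta B\|+L\sqrt T\|\delta W\|$. By (a), $\|\delta(WB)\|\lesssim\nu$ and $\|\delta(B'WB)\|\lesssim s\nu$. Hence
$$\|\delta A\|\lesssim\frac{\nu}{s^2},\qquad\|\delta K\|\lesssim\frac{\nu}{Ns},\qquad\|\delta S\|\lesssim\frac{\|\delta U\|+\eta\nu}{s}.$$
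Both values of $V$ are near $I_r$, so $\|\delta V\|\lesssim\|\delta(V^2)\|$. Then (A.2) yields
$$\|\delta V\|\lesssim\frac{\eta\|\delta U\|+\eta^2\nu}{s},\qquad\|\delta B\|\lesssim\|\delta U\|+s\|\delta V\|+s\eta\|\delta S\|\lesssim\|\delta U\|+\eta^2\nu .$$
By (A.3), $\|\delta W\|\lesssim LT^{-1/2}(\|\delta U\|+\|\delta B\|)$. Therefore $\nu\lesssim L^2\|\delta U\|+L^2\eta^2\nu$. As $L^2\eta$ is small, $\nu\lesssim L^2\|\delta U\|$. This gives the Lipschitz bounds, and $\delta U=0$ gives uniqueness. □

## Appendix B: Proof of joint normality

Use (F2) to extend $A$ and $V$ from $\mathcal G$ to all $U$, keeping the bounds of Lemma A.2. Put $\bar A=EA$, $\bar V=EV$ and $Y=Q'\bar A$. By (F1), the set
$$\mathcal G_1=\mathcal G\cap\{\|A-\bar A\|\le CL^2\sqrt N/s^2\}$$
has probability at least $1-2e^{-T}-e^{-N}$.

On $\mathcal G_1$ we have $S=Y+h$, where $h=Q'(A-\bar A)$. There $\|h\|\lesssim L^2\eta/\sqrt T$, and $h$ is Lipschitz with constant
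$$\lesssim L^2\sqrt N/s^2+s\eta L^2/s^2\lesssim L^2\eta/s .$$
Extend $h$ from $\mathcal G_1$, keeping both bounds, and put $\bar h=Eh$. By (F1) and the bound on $\|h\|$,
$$E\|V-\bar V\|^2\lesssim\frac{\eta^2}{s^2},\qquad E\|h-\bar h\|^2\lesssim L^4\eta^2\min\Big(\frac1N,\frac1T\Big)\lesssim\frac{L^4}{s^2}. \tag{B.1}$$

Let $\pi_1$ and $\pi_2$ be the projections onto the convex sets $\{\|P\|\le Cs\}$ and $\{\|Q\|_2\le C_1s\eta\}$, with $C$ so large that neither acts on $\mathcal G$. Define
$$R=\pi_1(P)(V-\bar V)+\pi_2(Q)(h-\bar h).$$
By (A.2),
$$B=P\bar V+Q\bar h+QY+R\quad\text{on }\mathcal G_1. \tag{B.2}$$

**Lemma B.1** *The function $R$ is bounded and $C\eta$-Lipschitz, and $E\|R\|^2\lesssim L^4\eta^2$. Its restriction to any affine subspace of dimension at most $N(r+1)$ satisfies, almost everywhere,*
$$\|\nabla R\|^2\lesssim N\|V-\bar V\|^2+N\|h-\bar h\|^2+L^4\eta^2 .$$
*The right side has expectation $\lesssim L^4\eta^2$.*

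**Proof of Lemma B.1:** The two expectations follow from (B.1). The derivative of $R$ has four terms.

- Differentiating $\pi_1$ gives operator norm at most $\|V-\bar V\|\lesssim\eta^2$, and rank $\lesssim N$ on the subspace.
- Differentiating $\pi_2$ gives operator norm at most $\|h-\bar h\|\lesssim L^2\eta^2$, and rank $\lesssim N$.
- Differentiating $V$ gives operator norm $\lesssim\eta$, and rank at most $r^2$.
- Differentiating $h$ gives operator norm $\lesssim L^2\eta^2$, and rank $\lesssim\min(N,T)\le2/\eta^2$.

The squared norm of a matrix is at most its rank times its squared operator norm. The lemma follows. □

**Lemma B.2** *We have (a) $E\|Y\|^2\lesssim1/N$; (b) $E\|E(Q|Y)Y-E(QY)\|^2\lesssim1/N$; (c) $\Pr(\|QY-E(QY)\|>C)\lesssim\eta^2$ for large $C$.*

**Proof of Lemma B.2:** The covariance of $\mathrm{vec}\,Y$ is at most $Cs^{-2}I$, which gives (a).

Consider (b). Write $Y=\sum_a\zeta_aY_a$ and $E(Q|Y)=\sum_a\zeta_aQ_a$, with at most $rd$ independent standard normal variables $\zeta_a$. Since $Q_a=E(\zeta_aQ)$, we have $\|Q_a\|^2\le C_0$. The total variance of $\sum_{a,b}\zeta_a\zeta_bQ_aY_b$ is at most
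$$2\sum_{a,b}\|Q_aY_b\|^2=2\sum_aE\|Q_aY\|^2\lesssim T/s^2=1/N .$$

Consider (c). Given $Y$, the matrix $[Q-E(Q|Y)]Y$ is centered normal with covariance at most $C_0\|Y\|^2I_{Nr}$. By (F1), outside an event of probability $e^{-N}+e^{-T}$, its norm is $\lesssim\sqrt N\|Y\|\lesssim1$. Combine this with (b) and Markov's inequality. □

**Proof of Theorem 1:** Given $Q$, the matrix $P$ is normal with covariance at least $C_0^{-1}I$. Apply Lemma A.1 conditionally, with the perturbation $R\bar V^{-1}$, and average over $Q$. Lemma B.1 gives
$$d_{TV}\big((P+R\bar V^{-1},Q),(P,Q)\big)\lesssim L^2\eta .$$
Put $G_0=P\bar V+Q\bar h$. By (B.2),
$$d_{TV}(B,G_0+QY)\lesssim L^2\eta . \tag{B.3}$$
It remains to compare $G_0+QY$ with the normal matrix
$$G=P\bar V+Q\bar h+E(QQ')\bar A,\qquad\Lambda^G=G/\sqrt T. \tag{B.4}$$

Given $Y=y$, both are normal. Since $Y$ is a function of $Q$, we have $\mathrm{cov}(G_0|Y)\ge\mathrm{cov}(G_0|Q)\ge cI$. By Lemma B.2(b), the difference of the conditional means has expected norm $\lesssim N^{-1/2}$. The conditional covariances differ by $\mathrm{cov}(G_0,Qy|Y)$, its transpose, and $\mathrm{cov}(Qy|Y)$.

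The last matrix has norm $\lesssim\sqrt N\|y\|^2$, with expectation $\lesssim N^{-1/2}$ at $y=Y$. The entries of the first are
$$\sum_ty_{tm}\,\mathrm{cov}(G_{0,ij},Q_{lt}|Y),$$
where the conditional covariances are nonrandom. At $y=Y$ its expected squared norm is thus
$$\lesssim s^{-2}\|\mathrm{cov}(\mathrm{vec}\,G_0,\mathrm{vec}\,Q|Y)\|^2\lesssim N/s^2=1/T,$$
because this covariance matrix has $Nr$ rows and bounded operator norm.

Apply (F3) and average over $Y$ to obtain $d_{TV}(G_0+QY,G)\lesssim\eta$. With (B.3), this proves the theorem. □

## Appendix C: Proof of the comparison with least squares

Put $\beta=\|\bar h\|$ and
$$\mu=EG-M=M(\bar V-I_r)+E(QQ')\bar A .$$
The bound on $\|h\|$ gives $\sqrt T\beta\lesssim L^2\eta\le1$.

**Lemma C.1** *Under Assumptions A–D:*

*(a) $\beta\lesssim\eta^2+L^2/s$. If the $e_t$ are i.i.d., then $\beta\lesssim L^2/s$.*

*(b) $\|\bar V-I_r\|\lesssim1/N+\eta/s+\beta^2$.*

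*(c) If $\Omega$ is diagonal, then $\|\mu_J\|\lesssim L^2\eta+\|M_J\|\beta^2$ for every $J$.*

*(d) Under Assumption E, $\|\mu_J\|\lesssim L^2\eta+\|M_J\|\beta^2+\sqrt{kT}/N$.*

**Proof of Lemma C.1:** All these quantities are nonrandom, so we may bound them at a convenient sample point. By Markov's inequality, (A.1), (B.1) and Lemmas B.1 and B.2, there is a set $\mathcal G_2\subset\mathcal G_1$ of probability at least $0.9$ on which
$$\|P-M\|\lesssim\sqrt N,\qquad\|V-\bar V\|\lesssim\eta/s,\qquad\|h-\bar h\|\lesssim L^2/s,\qquad\|Y\|\lesssim N^{-1/2},$$
$$\|Y'Y-E(Y'Y)\|\lesssim\sqrt T/s^2,\qquad\|QY-E(QY)\|+\|R\|\lesssim1,$$
$$\sum_i(\|q_i\|^2/T-\phi_i^2)^2\|m_i\|^2\lesssim N .$$
The bound on $Y'Y$ uses that its entries have variance $\lesssim T/s^4$. We work on $\mathcal G_2$.

By (A.3), $|\hat\phi_i^2-\phi_i^2|\le\big|\|q_i\|^2/T-\phi_i^2\big|+CL\|b_i-p_i\|/\sqrt T$. Hence
$$\|(\hat\Phi-\Phi)M\|+\|B-M\|\lesssim\sqrt N+L^2\|B-P\|\lesssim s\eta . \tag{C.1}$$
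Let $A_0=\Phi^{-1}M(M'\Phi^{-1}M+TI_r)^{-1}$. As in the bound for $\delta A$ in Lemma A.2, (C.1) implies
$$\|A-A_0\|\lesssim\eta/s. \tag{C.2}$$

Consider (a). By (C.2), $\|\bar h-Q'(A_0-\bar A)\|\lesssim\eta^2+L^2/s$. The matrix $Q'(A_0-\bar A)$ is symmetrically distributed about zero. So its inner product with $\bar h$ is nonpositive at some point of $\mathcal G_2$, and at that point the left side is at least $\beta$.

If the $e_t$ are i.i.d., the map $Q\mapsto-Q$ preserves the law of $U$ and the set $\mathcal G_1$, and it changes the sign of $h$ there. Some point lies in $\mathcal G_2$ together with its image. Then $2\beta\le\|h-\bar h\|+\|-h-\bar h\|\lesssim L^2/s$.

Consider (b). It follows from $V^2=K-S'S$ and $\|S\|^2\lesssim1/N+\beta^2$.

Consider (c) and (d). Put
$$\varepsilon=L^2\eta+L^2\|B-P\|/N,\qquad\gamma=T(\Omega-\Phi)\bar A .$$
By (C.1), $T\|(\hat\Phi-\Phi)A\|\lesssim\|(\hat\Phi-\Phi)B\|/N\lesssim\varepsilon$ and $\|(B-M)(I_r-K)\|\lesssim\varepsilon$. Also $T\|A-\bar A\|\lesssim\varepsilon$. The last identity of (A.2) now gives
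$$T\Phi\bar A=B(I_r-K)+O(\varepsilon)=M(I_r-K)+O(\varepsilon). \tag{C.3}$$
Multiplying the first equality by $A'$, we get $T\bar A'\Phi\bar A=K-K^2+O(\varepsilon/s)$.

Next, $\|Y\|\|h\|\lesssim L^2\eta/s$ and $\|h\|^2\lesssim\beta^2+L^4/s^2\lesssim\beta^2+L^2\eta/s$. With (A.1),
$$S'S=T\bar A'\Omega\bar A+O(\varepsilon/s+\beta^2).$$
Thus
$$V^2-K^2=K-K^2-S'S=-\bar A'\gamma+O(\varepsilon/s+\beta^2).$$
Since $V$ and $K$ are near $I_r$, it follows that $\|V-K\|\lesssim(\|\gamma\|+\varepsilon)/s+\beta^2$. By (A.1) and (C.3), $\mu=M(V-K)+\gamma+O(\varepsilon)$. For every $J$, therefore,
$$\|\mu_J\|\lesssim\|\gamma_J\|+\|M_J\|(\|\gamma\|/s+\beta^2)+\varepsilon . \tag{C.4}$$

If $\Omega$ is diagonal, then $\gamma=0$ and $\|\mu\|\lesssim s\beta^2+\varepsilon\lesssim\sqrt N+\varepsilon$. By (B.2),
$$B-P=\mu+(P-M)(\bar V-I_r)+Q\bar h+[QY-E(QY)]+R. \tag{C.5}$$
Each of the last four terms has norm $\lesssim\sqrt N$. Hence $\varepsilon\lesssim L^2\eta+L^2(\sqrt N+\varepsilon)/N$, so $\varepsilon\lesssim L^2\eta$. This proves (c).

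In general, (C.1) gives $\varepsilon\lesssim L^2\eta+\sqrt T/N$, and $\|\gamma\|/s\lesssim1/N$. Assumption E and $\tau_{ii}\ge C_0^{-1}$ give
$$\|M_J\|\lesssim\sqrt{kT},\qquad T\|[(\Omega-\Phi)A_0]_J\|\lesssim\sqrt{kT}/N .$$
Finally, (C.2) gives $T\|\bar A-A_0\|\lesssim L^2\eta+\sqrt T/N$. Substituting into (C.4) proves (d). □

**Proof of Theorem 2:** The matrices $G_J$ and $P_J$ are normal, and their means differ by $\mu_J$. Their $kr\times kr$ covariance matrices differ by $\lesssim\|\bar V-I_r\|+\beta$ in operator norm. By Lemma C.1(b), they differ by $\lesssim\eta+\sqrt k\beta$ in norm. Also $\|M_J\|\beta^2\lesssim\sqrt{kT}\beta^2\lesssim\sqrt k\beta$. By (F3) and Lemma C.1(c,d),
$$d_{TV}(G_J,P_J)\lesssim L^2\eta+\sqrt k\beta+\sqrt{kT}/N,$$
without the last term if $\Omega$ is diagonal. By Lemma C.1(a), $\sqrt k\beta\lesssim L^2\eta+\sqrt k/T$, without the last term if the $e_t$ are i.i.d. Combine this with Theorem 1. □

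## Appendix D: Proof of the result for exact factor models

Constants may now depend on $L$. Call an event negligible if its probability is at most $CNe^{-cT}$. If $c_1$ is small, a variable whose second moment is bounded by a fixed power of $NT$ has expectation $O(\eta^2)$ on such an event.

Write $q_i=\rho_i\omega_i$ with $\rho_i=\|q_i\|$, and put
$$\rho_i^\circ=\phi_i\sqrt d,\qquad y_i=\sqrt d\,\ln(\rho_i/\rho_i^\circ),\qquad\xi_i=(p_i-m_i,\ y_i).$$
All the $p_i$, $y_i$ and $\omega_i$ are independent. The density of $y_i$ is proportional to $\exp(\sqrt d\,y-\frac d2e^{2y/\sqrt d})$. The event that $\|\xi_i\|>\sqrt d/4$ for some $i$ is negligible. The products $\omega_i'\omega_j$, $i<j$, are uncorrelated, with mean zero and variance $1/d$.

With $\hat y_i=\sqrt d\ln(\sqrt T\hat\phi_i/\rho_i^\circ)$, we must show that $d_{TV}((B,\hat y),(P,y))\lesssim\eta$.

**Proof of Theorem 3:** *Step 1: the loadings.* Let $Q^\circ$ have rows $\rho_i^\circ\omega_i'$, and put $\Delta=(Q^\circ Q^{\circ\prime}-d\Phi)\bar A$. This matrix depends only on $\omega$, and its $i$th row is the transpose of
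$$\Delta_i=\sum_{j\ne i}\rho_i^\circ\rho_j^\circ(\omega_i'\omega_j)\bar a_j .$$
Since $E(QQ')=d\Phi$, the identity (C.5), which holds on $\mathcal G_1$, becomes $B=P+\Delta+R_1$, where
$$R_1=\mu+(P-M)(\bar V-I_r)+Q\bar h+(QQ'-Q^\circ Q^{\circ\prime})\bar A+R .$$
We claim that
$$E\|R_1\|^2+E\|\nabla R_1\|^2\lesssim\eta^2, \tag{D.1}$$
with the derivative taken in $(P,\rho)$ for fixed $\omega$.

Lemma C.1 gives $\beta\lesssim1/s$, $\|\mu\|\lesssim\eta$ and $\sqrt N\|\bar V-I_r\|\lesssim\eta$. This handles the first three terms. Lemma B.1 handles $R$, because for fixed $\omega$ the pair $(P,\rho)$ gives isometric coordinates on a subspace of dimension $N(r+1)$.

The fourth term has rows $\sum_j(\rho_i\rho_j-\rho_i^\circ\rho_j^\circ)(\omega_i'\omega_j)\bar a_j'$, and $E(\rho_i\rho_j-\rho_i^\circ\rho_j^\circ)^2\lesssim T$. So its expected squared norm is $\lesssim(T+N)\|\bar A\|^2\lesssim\eta^2$. The derivative of its $i$th row in $\rho_j$ is
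$$\rho_i(\omega_i'\omega_j)\bar a_j'+1\{i=j\}\sum_l\rho_l(\omega_i'\omega_l)\bar a_l',$$
which gives the same bound. This proves (D.1).

The bound on the fourth term and Lemma B.2(c) also show that, for large $C_2$, the event $\mathcal W=\{\|\Delta\|\le C_2\}$ has probability $1-O(\eta^2)$.

Now modify $R_1$ in three ways. Replace $Q$ by $\pi_2(Q)$ in $QQ'\bar A$. Replace each argument $\xi_i$ by its projection $\xi_i^*$ onto the ball of radius $\sqrt d/4$. Project the resulting matrix onto the unit ball.

The new function $R_1^*$ of $\xi$ is $C\eta$-Lipschitz for every $\omega$. The first two changes act only on a negligible event, and the third increases neither the norm nor the norm of the derivative. So $R_1^*$ satisfies (D.1) with the derivative taken in $\xi$, and $R_1^*=R_1$ with probability $1-O(\eta^2)$.

*Step 2: the variances.* For $\|\xi_i\|\le\sqrt d/4$ and $\|v\|\le C_2+1$, define
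$$g_i(\xi_i,v)=\frac{\sqrt d}2\ln\Big(1-\frac{2p_i'v+\|v\|^2}{\rho_i^2}\Big).$$
On this domain $\|p_i\|\lesssim\sqrt T$ and $\rho_i^2$ is of exact order $T$. Hence $\|\partial g_i/\partial v\|\lesssim1$ and $\|\partial g_i/\partial\xi_i\|\lesssim\|v\|/\sqrt T$. On $\mathcal W$ put
$$\sigma_i=g_i(0,\Delta_i),\qquad R_{2i}=g_i(\xi_i^*,\Delta_i+R_{1i}^*)-\sigma_i .$$
Then $R_2$ is bounded and $C\eta$-Lipschitz, and
$$|R_{2i}|\lesssim\|R_{1i}^*\|+\|\Delta_i\|\|\xi_i\|/\sqrt T,\qquad\|\nabla R_2\|^2\lesssim\|\nabla R_1^*\|^2+1/T .$$
Thus $1_{\mathcal W}R_2$ also satisfies (D.1).

When $\xi_i=\xi_i^*$ and $\|b_i-p_i\|\le C_2+1$, the number $(\|x_i\|^2-\|b_i\|^2)/T$ lies between $\phi_i^2/2$ and $2\phi_i^2$. By (A.3) it equals $\hat\phi_i^2$, so $\hat y_i=y_i+g_i(\xi_i,b_i-p_i)$. With probability $1-O(\eta^2)$, therefore,
$$(B,\hat y)=(P+R_1^*+\Delta,\ y+R_2+\sigma).$$

Apply Lemma A.1 to $\xi$, given $\omega\in\mathcal W$. The Taylor remainder in that lemma is $\lesssim\|R_1^*\|^2+\sum_ie^{2y_i/\sqrt d}R_{2i}^2$, and the exponential factors are bounded outside a negligible event. We obtain
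$$d_{TV}\big((B,\hat y),(P+1_{\mathcal W}\Delta,\ y+1_{\mathcal W}\sigma)\big)\lesssim\eta . \tag{D.2}$$

*Step 3: the random shift.* We use the second moment method for mixtures (Ingster and Suslina, 2003). Given $\omega\in\mathcal W$, the shift adds $\Delta_i$ to the mean of $p_i$ and multiplies $\rho_i^2$ by $1+\kappa_i$, where
$$\kappa_i=-(2m_i'\Delta_i+\|\Delta_i\|^2)/(d\phi_i^2).$$
Let $w$ be the vector with blocks $1_{\mathcal W}(\Delta_i/\phi_i,\ \kappa_i\sqrt{d/2})$, and let a tilde denote an independent copy. Then $\|w\|\lesssim1$.

Under the unshifted law, the product of the likelihood ratios for two shifts has expectation
$$\exp\Big(\sum_i\Delta_i'\tilde\Delta_i/\phi_i^2\Big)\prod_i(1-\kappa_i\tilde\kappa_i)^{-d/2}=\exp\big(w'\tilde w+O(1/T)\big).$$
So the chi-square divergence of the mixture from the law of $(P,y)$ is
$$\lesssim\|Ew\|^2+E(w'\tilde w)^2+1/T .$$

For any vectors $t_i$ with $\sum_i\|t_i\|^2=1$, the uncorrelatedness of the $\omega_i'\omega_j$ gives
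$$E\Big(\sum_it_i'\Delta_i\Big)^2\lesssim d\|\bar A\|^2\lesssim1/N .$$
On $\mathcal W$, the vector $w$ is a fixed bounded linear function of $\Delta$, up to an error $O(T^{-1/2})$. Hence $E(t'w)^2\lesssim\eta^2$ for every unit vector $t$. This bounds both $\|Ew\|^2$ and $E(w'\tilde w)^2$ by $C\eta^2$.

The mixture is thus within $C\eta$ of $(P,y)$ in total variation. With (D.2), the proof is complete. □

## Appendix E: Proof of the lower bound

**Proof of Theorem 4:** We use Le Cam's comparison of two mixtures (see Tsybakov, 2009, Ch. 2). Suppose that two priors on models give the same law to $Z$, and that each puts mass at least $1-p$ on $\mathcal P$. Then $\hat\Gamma$ has the same law under both. Let $D$ be the distance between the two marginal laws of $P_JP_J'=T\Lambda_J^{ols}\Lambda_J^{ols\prime}$. By convexity and the triangle inequality, the supremum in the theorem is at least $D/2-p$.

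*Case 1: $T^3\ge N^2$.* Here $\sqrt{kT}/N\ge\sqrt k/T$. Choose $J_0\subset J\setminus\{1\}$ with $\lfloor k/2\rfloor$ elements. Let $b$ be its indicator vector scaled to unit length, and put $\theta=\sqrt{|J_0|}/(8N)$.

Let the rows of $\Lambda^0$ be zero on $J_0$ and coordinate vectors of $\mathbb R^r$ elsewhere. Each coordinate vector is used at least $N/(3r)$ times, and the first is used for variable 1. Let $\ell$ be the first column of $\Lambda^0$, and obtain $\Lambda^1$ by replacing it with $\ell+\theta b$. Put
$$\Omega^0=I_N,\qquad\Omega^1=I_N-\theta(\ell b'+b\ell')-\theta^2bb' .$$
Every row of $\Omega^1-I_N$ has absolute sum at most $1/4$.

Under prior $j$, the loadings are $\Lambda^j$, the $f_t$ are i.i.d. $N(0,I_r)$, and the $e_t$ are i.i.d. $N(0,\Omega^j)$ and independent of the factors. Since $\Lambda^j\Lambda^{j\prime}+\Omega^j$ does not depend on $j$, the laws of $Z$ agree. Given the factors, normalize them as in Assumption A. The resulting model is in $\mathcal P$ when their sample variance has eigenvalues in $[1/2,2]$. Hence $p\lesssim e^{-cT}$.

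The statistic $b'Pp_1$ is a function of $P_JP_J'$. Under prior 0 it is positive with probability $1/2$. Under prior 1,
$$p_1=a+g,\qquad P'b=\theta(a-g)+\sqrt{1-2\theta^2}\,\tilde g .$$
Here $a$ holds the coordinates of the first demeaned factor in the basis $F/\sqrt T$, so $\|a\|^2\sim\chi^2_{T-1}$. The vectors $g$ and $\tilde g$ are $N(0,I_r)$, and $a,g,\tilde g$ are independent.

Given $(a,g)$, the statistic is normal with mean $\theta(\|a\|^2-\|g\|^2)$ and standard deviation at most $\|a\|+\|g\|$. Outside an event of probability $Ce^{-cT}$, the mean is at least $\theta\sqrt T/4$ standard deviations. Therefore
$$D\ge c\min(1,\sqrt{kT}/N)-Ce^{-cT}.$$
Since $\sqrt{kT}/N\ge1/T$, the exponential terms can be absorbed for large $T$.

*Case 2: $T^3<N^2$.* Let $J_0$ consist of the first $\min(k,\lfloor N/2\rfloor)$ variables. Choose $T\times r$ matrices $F_0$ and $F_*$ such that $(F_0,F_*)/\sqrt T$ has orthonormal columns orthogonal to the vector of ones. Put $\vartheta=1/(4T)$ and
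$$F_1=F_0\cos\vartheta+F_*\sin\vartheta .$$
Then $\|F_0F_0'-F_1F_1'\|_2=T\sin\vartheta\le1/4$.

Under prior $j$ the factor matrix is $F_j$. The loadings are zero on $J_0$ and i.i.d. $N(0,I_r)$ elsewhere. The errors are independent of the loadings and across variables, with covariance over time equal to
$$I_T+F_0F_0'-F_jF_j'\quad(i\notin J_0),\qquad I_T+\frac{F_0F_*'+F_*F_0'}{2T}\quad(i\in J_0).$$
Under both priors the rows of $Z$ are independent. Those outside $J_0$ are $N(0,I_T+F_0F_0')$, and the law of those in $J_0$ does not depend on $j$. So the laws of $Z$ agree.

Assumption C holds, and $\Omega=I_N$. Outside an event of probability $p\lesssim N^{-2}$, Assumption B holds and $\Lambda'\Lambda\le2NI_r$. The left side of Assumption E is then zero if $k\le N/2$, and at most $4r$ otherwise.

Let $n=r|J_0|$ and $u=\sin\vartheta\cos\vartheta$. For $i\in J_0$, the vector $p_i$ is $N(0,I_r)$ under prior 0 and $N(0,(1+u)I_r)$ under prior 1. Thus $\sum_{i\in J_0}\|p_i\|^2$ is $\chi^2_n$ under one and $(1+u)\chi_n^2$ under the other. The density of $\chi^2_n$ is at least $c/\sqrt n$ on $[n-\sqrt n/2,\,n]$. Hence
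$$D\ge\Pr\Big(\frac n{1+u}<\chi_n^2\le n\Big)\ge c\min(1,\sqrt k/T).$$
Since $1/T>N^{-2/3}$, the term $p$ can be absorbed for large $N$. □

**Proof of Corollary 1:** In (a), $L^2\eta\to0$, so the claim follows from Theorems 2 and 4. In (b), the lower bound is Theorem 4. The upper bound is trivial unless $\sqrt N\le T\le N$. In that range
$$L^2\eta\lesssim N^{-1/4}\ln N\lesssim N^{-1/6}\le\sqrt{T/N}+\sqrt N/T,$$
and Theorem 2 applies. □
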